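# Reinforcement learning in low-rank MDPs is hard on average if and only if one-way functions exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one-way functions do not exist, one can efficiently sample from the posterior of any polynomial-time generative model, and many passive learning problems become easy on average. This argument breaks down in reinforcement learning. Data are gathered by policies computed from earlier posterior samples, so each round of adaptivity raises the running time to a constant power.

We overcome this obstacle for low-rank MDPs. Every efficiently samplable family of low-rank MDPs with computable likelihood ratios is learnable on average in polynomial time if and only if infinitely-often one-way functions do not exist. The horizon and rank may be any polynomials, and the learner uses only ordinary episodes. The proof uses the prior-sensitivity argument of Simchowitz et al. (2021) to erase the learner's computational history after each stage.

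Some structure is necessary: relative to an oracle, one-way functions do not exist, yet a bandit problem that Thompson sampling solves in barely more than constantly many rounds defeats every efficient learner. We also obtain a barrier to NP-hardness proofs for block and low-rank MDPs.

## 1 Introduction

Block MDPs and low-rank MDPs are standard models of reinforcement learning (RL) with rich observations. They can be learned from polynomially many episodes, but the general algorithms call optimization oracles. The evidence that efficient learning is impossible rests on average-case assumptions, typically cryptographic ones. It is natural to ask whether such assumptions are needed:

> *If cryptography is impossible, is reinforcement learning easy on average?*

For passive learning the answer is yes [IL90, BFKL93, NR06, HN23]. A polynomial-time program draws a model and then a data set. If this program can be inverted, the learner can recover a posterior sample of the model.

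In RL there is no such program to invert. The learner sees the informative states at layer $h$ only after learning how to reach them. A program that generates its layer-$h$ data must therefore run the inverter used at layer $h-1$. Inverting a time-$T$ program may take time $T^c$, so horizon $H$ costs $n^{c^H}$. Nor can one inverter simply be reused, since it is reliable only on the distribution for which it was built.

### 1.1 Our Contributions

**An Equivalence for Low-Rank MDPs.** We answer the question affirmatively for low-rank MDPs of polynomial horizon, rank and number of actions (Theorem 3.2). The prior may correlate the layers arbitrarily. Our learner uses two inverters, whatever the horizon.

**Sensitivity as a Way to Forget.** Simchowitz et al. [STK+21] showed that if an algorithm touches its prior only through posterior samples, then a small error in the prior barely changes the law of its whole run. We read this as a statement about forgetting: the run reveals almost nothing about *which* accurate model was used. Our learner runs a procedure of this type on a learned model, keeps the output, and discards the model. The output looks as if it had been computed directly from the true model, so it is again an easy input for the first inverter.

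**Limits of Posterior Sampling.** No relativizing argument extends the equivalence to every problem that Thompson sampling solves (Theorem 3.3). Any unbounded amount of adaptivity can be too much.

**A Barrier to NP-Hardness.** Golowich, Moitra and Rohatgi [GMR24a, footnote 9] suggest that NP-hardness of learning block MDPs may face an obstruction like the one known for improper learning [ABX08]. We prove such an obstruction for reductions that construct a transition sampler (Theorem 5.1).

### 1.2 Related Work

**Learning Without One-Way Functions.** The connection goes back to Impagliazzo and Levin [IL90] and Blum et al. [BFKL93]. Naor and Rothblum [NR06] treat distributions that change over time. The closest work is by Hirahara and Nanashima [HN23], who obtain agnostic learning and distribution learning through universal extrapolation. In these problems the learner can succeed on data whose law it does not influence. The blowup from nested inverters is familiar from coin flipping [BHT18].

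**Computation in RL.** Oracle-based algorithms are known for block MDPs [DKJ+19] and low-rank MDPs [AKKS20, UZS22]. They call their oracles adaptively, so substituting average-case inverters incurs the blowup above. The works [GMR24a, RF25] study which oracles suffice and prove cryptographic separations. With linear value functions, by contrast, RL is NP-hard under randomized reductions [KLLM22].

**Techniques.** Lemma 3.1 adapts the de-conditioning and telescoping lemmas of [STK+21]. We also use random-mesh dynamic programming [Rus97], barycentric spanners [AK08], truncated MDPs (e.g., [GMR24b]), and a potential argument from the theory of coverability [XFB+23]. Refreshing the learner's state resembles bootstrapping in homomorphic encryption [Gen09]. Our oracle follows the idea in [Imp11] of hiding more information from shorter queries.

## 2 Setting and Notation

**Samplable Families of MDPs.** Let $n$ be a size parameter. The horizon $H$, number of actions $A$, rank $d$ and seed length $s$ are polynomially bounded and efficiently computable. States are strings of polynomial length, and $z=(x,a)$ denotes a state-action pair.

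A uniform seed $\theta\in\{0,1\}^s$ determines kernels $P^\theta_0,\dots,P^\theta_H$. An episode starts with $x_1\sim P_0^\theta(\cdot\mid z_0)$ for a fixed dummy pair $z_0$. At layer $h\le H$ the learner chooses $a_h$, sees $x_{h+1}\sim P^\theta_h(\cdot\mid x_h,a_h)$, and earns $r(x_{h+1})\in[0,1]$, where $r$ is known and efficiently computable. We write $J_\theta(\pi)$ for the value of a policy and $J^\star_\theta$ for the optimal value.

**Definition 2.1.** The family is *samplable* if, given $\theta$, one can in polynomial time

- (a) sample from $P^\theta_h(\cdot\mid z)$, and
- (b) compute rational weights $w^\theta_h(z,x')\ge0$ such that $P^\theta_h(x'\mid z)=w^\theta_h(z,x')\,c^\theta_h(x')$.

The base measure $c_h^\theta$ is arbitrary and need not be computable. The family has *rank* $d$ if every matrix $(P_h^\theta(x'\mid z))_{z,x'}$ has rank at most $d$.

Unknown Bernoulli rewards can be appended to the next state, which at most doubles the rank.

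**Average-Case Learning.** The learner knows the family but not $\theta$. It plays episodes from the start, without resets, and outputs a randomized circuit $\hat\pi$. The family is *learnable on average* if, for every inverse polynomial $\varepsilon$, some polynomial-time learner achieves $\mathbb E[J_\theta^\star-J_\theta(\hat\pi)]\le\varepsilon$ for all large $n$.

**One-Way Functions.** A polynomial-time function is *infinitely-often one-way* if, for every efficient algorithm and polynomial $p$, the inversion probability is below $1/p(n)$ for infinitely many $n$. We write $\mathrm{TV}$ for total variation distance and use the following theorem of Impagliazzo and Luby.

**Fact 2.1** ([IL89]). *Suppose infinitely-often one-way functions do not exist. For every polynomial-time sampler of pairs $(U,V)$ and every inverse polynomial $\delta$, there is a randomized polynomial-time algorithm $\mathsf{Inv}$ with $\mathrm{TV}\big((U,V),(\mathsf{Inv}(V),V)\big)\le\delta$ for all large $n$.*

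**Further notation.** We drop the superscript $\theta$ for the true seed. We add to each model an absorbing state $\bot$ that no other state can reach, and let $d$ bound the resulting rank. We treat coins of rational bias as exact. Implementing them with fair bits changes the laws below by exponentially small amounts.

## 3 Reinforcement Learning Without One-Way Functions

We begin with a concrete case. In a block MDP, each observation determines one of polynomially many latent states, and the dynamics depend only on that state.

**Corollary 3.1.** *Consider a family of block MDPs in which, given the seed, the decoder and latent transition table are efficiently computable and the emissions are efficiently samplable. If infinitely-often one-way functions do not exist, the family is learnable on average.*

This follows from Theorem 3.2 below. Take $w$ to be the transition probability between the decoded states, and $c$ the emission probability.

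### 3.1 Monte Carlo Access to a Model

Our procedures access a model only through two kinds of random queries.

**Definition 3.1.** The oracle $\mathcal O_\theta$ answers the following calls independently.

- $\mathsf{Next}(h,z)$ returns a draw from $P_h^\theta(\cdot\mid z)$.
- $\mathsf{Blame}(h,z,Z,x')$, where $Z$ is a list of pairs, returns a bit with mean
$$b_h^\theta(z,Z,x')=\frac{w_h^\theta(z,x')}{w_h^\theta(z,x')+\sum_{z'\in Z}w_h^\theta(z',x')},\qquad 0/0:=0.$$

$\mathsf{Blame}$ is a posterior sample. Suppose a uniformly random entry of the list $(z,Z)$ produced $x'$. The call samples, given $x'$, whether that entry was the first one.

**Lemma 3.1** (after [STK+21]).

*(a) De-conditioning. For two laws $Q,Q'$ of $(X,Y)$, and any version of the conditionals,*
$$\mathbb E_{X\sim Q}\,\mathrm{TV}\big(Q(Y\mid X),Q'(Y\mid X)\big)\le 2\,\mathrm{TV}(Q,Q').$$

*(b) Telescoping. Run an algorithm with each of two randomized oracles. Call the distance between their answer laws at a query its* discrepancy*. The distance between the two runs is at most the expected sum of the discrepancies along the first run.*

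*Proof.* For (a), let $Q''$ have the $X$-marginal of $Q$ and the conditionals of $Q'$. The left side is $\mathrm{TV}(Q,Q'')\le \mathrm{TV}(Q,Q')+\mathrm{TV}(Q',Q'')$. The last term is the distance between the $X$-marginals. For (b), couple the answers maximally until they first differ, and take a union bound. ∎

For a second seed $\hat\theta$, let $\Delta_h(z)=\mathrm{TV}\big(P_h^\theta(\cdot\mid z),P_h^{\hat\theta}(\cdot\mid z)\big)$. Apply part (a) to the experiment defining $\mathsf{Blame}$ and multiply by $|Z|+1$. This gives
$$\sum_{x'}\Big(P_h(x'\mid z)+\sum_{z'\in Z}P_h(x'\mid z')\Big)\,\big|b_h^\theta-b_h^{\hat\theta}\big|(z,Z,x')\;\le\;2\Big(\Delta_h(z)+\sum_{z'\in Z}\Delta_h(z')\Big).\tag{3.1}$$
The two seeds may use unrelated weights, features or latent labels. Only their transition laws enter (3.1).

### 3.2 General Upper and Lower Bounds

**Theorem 3.2.** *The following are equivalent.*

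- *(a) Infinitely-often one-way functions do not exist.*
- *(b) Every samplable family of MDPs of polynomial rank is learnable on average.*

**Theorem 3.3** (Lower Bound). *Let $K(n)\le\sqrt n$ be efficiently computable and tend to infinity. There is an oracle relative to which infinitely-often one-way functions do not exist, and a samplable prior over deterministic bandits with arms $\{0,1\}^n$ has these properties.*

- *(a) Exact Thompson sampling earns the optimal reward $1$ in every round after the first $K(n)$.*
- *(b) Every polynomial-time learner ever earns a reward above $1/2$ with probability at most $2^{-\Omega(\sqrt n)}$.*

Section 4 proves the implication (a)⇒(b) of Theorem 3.2. Appendix B proves the converse and Theorem 3.3.

### 3.3 Proof Sketch of Theorem 3.2

We first describe a *curriculum* that someone who knew $\theta$ could produce using $\mathcal O_\theta$. It contains, for each layer, a few representative pairs and $m$ sample transitions. Producing it requires no inversion.

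The learner reproduces the curriculum one layer at a time. It inverts the part built so far to get a rough model. It explores with that model for $M\gg m$ episodes, and inverts again to get a model that is very accurate on the next layer. With this model it writes the next part of the curriculum. It then discards both models and the episodes.

The difficulty is that the rough model has error at least of order $1/m$, while imitating $m$ samples requires error far below $1/m$. Low rank closes this gap. A policy that is only approximately right still covers the required next states *pointwise*, with no additive error (Lemma 4.2).

## 4 The Learner

### 4.1 A Curriculum for a Known Seed

**Cores and truncation.** A *core* $Z_t$ is a list of $k$ pairs at layer $t$. Let $\nu_t=\sum_{z\in Z_t}P_t(\cdot\mid z)$, a measure of mass $k$. The core $Z_0$ consists of $k$ copies of $z_0$.

In a *truncated rollout*, each transition $z\to x'$ at a layer $t\ge1$ before the last is followed by a call to $\mathsf{Blame}(t,z,Z_t,x')$. The rollout dies if the answer is $1$. It survives to $x'$ with probability
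$$\bar P_t(x'\mid z)=P_t(x'\mid z)\big(1-b_t(z,Z_t,x')\big)=\nu_t(x')\,b_t(z,Z_t,x')\le\nu_t(x').\tag{4.1}$$
Also $P_0(\cdot\mid z_0)\le\nu_0$. So, whatever happened earlier, a rollout is alive at state $x$ of layer $t$ with probability at most $\nu_{t-1}(x)$.

**Planning.** We plan up to a layer $h$, for one of two random rewards $g_t(z)\in[0,1]$.

- The *task reward* has $h=H$ and $g_t(z)=r(\mathsf{Next}(t,z))$.
- The *novelty reward* for a list $Z$ has $g_t=0$ for $t<h$, and $g_h(z)=\mathsf{Blame}(h,z,Z,\mathsf{Next}(h,z))$.

Let $\bar J(\pi)$ be the expected sum of $g_t$ over the layers at which the truncated rollout of $\pi$ is alive.

For $t=h,h-1,\dots,2$, the procedure $\mathsf{Plan}$ draws mesh points $y_{t,1},\dots,y_{t,N}$ by calling $\mathsf{Next}$ at uniform entries of $Z_{t-1}$. It stores the values $v_{t,i}=\max_a\hat Q_t(y_{t,i},a)$, where
$$\hat Q_t(z)=\min\Big\{h-t+1,\ \frac1N\sum_{i=1}^N\Big[g_t^{(i)}(z)+k\,v_{t+1,i}\,\mathsf{Blame}(t,z,Z_t,y_{t+1,i})\Big]\Big\}.$$
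The $g_t^{(i)}$ are independent draws of the reward, and the second summand is omitted when $t=h$. Each evaluation of $\hat Q_t$ uses fresh calls. The resulting policy evaluates $\hat Q_t(x,a)$ for every $a$ and plays a maximizer.

$\mathsf{Probe}(h,Z)$ runs $\mathsf{Plan}$ with the novelty reward for $Z$, and then one truncated rollout. It returns the pair reached at layer $h$, or $(\bot,1)$ if the rollout died. $\mathsf{Probe}(0,\cdot)$ returns $z_0$.

> **Algorithm 1:** $\mathsf{Stage}_h$. The input is a record $W_{h-1}$ and a *reserve* $X_h$ of $m$ states.
>
> 1. For each $x\in X_h$, draw a uniform action $a$ and put $(x,a,\mathsf{Next}(h,(x,a)))$ in $D_h$.
> 2. For $j=1,\dots,k$, let $\zeta_j=\mathsf{Probe}(h,(\zeta_1,\dots,\zeta_{j-1}))$. Set $Z_h=(\zeta_1,\dots,\zeta_k)$.
> 3. Let $C_h$ consist of $m$ independent samples $(j,\mathsf{Next}(h,\zeta_j))$ with $j$ uniform. Draw $m$ more states in the same way to form $X_{h+1}$.
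> 4. Output $W_h=(W_{h-1},D_h,Z_h,C_h)$ and $X_{h+1}$.

The initial record $W_0=(Z_0,C_0)$ and reserve $X_1$ are formed as in step 3. Let $\mu_h$ be the law of $(\theta,W_h,X_{h+1})$ when $\mathcal O_\theta$ answers every call. This law is samplable in polynomial time.

Set $\alpha=\varepsilon/(7H^2)$. Choose $k$ and then $N$, both polynomial, so that
$$d(1+\ln k)/k\le\alpha,\qquad 2Ak^2H^2/\sqrt N\le\alpha.\tag{4.2}$$

**Proposition 4.1.** *Build the cores as above, and let $\hat\pi$ be the output of $\mathsf{Plan}$ for the task reward, using $\mathcal O_\theta$ throughout. Then $J_\theta^\star-\mathbb E\bar J(\hat\pi)\le3H^2\alpha$.*

The proof is in Appendix A.2.

### 4.2 Sensitivity of the Curriculum

Let $q=O(AHN^2)$ bound the number of calls made by $\mathsf{Plan}$ and one rollout, and let $\kappa=4k^2q$. Given the cores and a second seed $\hat\theta$, define
$$\mathrm{core}_t=\sum_{z\in Z_t}\Delta_t(z),\qquad \mathrm{bulk}_t=\sum_{x,a}\nu_{t-1}(x)\Delta_t(x,a),\qquad \mathrm{err}_h=\sum_{t=0}^h\mathrm{core}_t+\sum_{t=1}^h\mathrm{bulk}_t.$$

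**Proposition 4.2.** *Fix $\theta$, $\hat\theta$ and the input cores. Let any prescribed subset of the calls be answered by $\mathcal O_{\hat\theta}$ instead of $\mathcal O_\theta$.*

- *(a) Consider $\mathsf{Plan}$ and one rollout up to layer $h$, with either the task reward or the novelty reward for an initial segment of a fixed core $Z_h$. The law of the run moves by at most $(\kappa/k)\,\mathrm{err}_h$ in total variation.*
- *(b) Consider $\mathsf{Stage}_h$, with $X_h$ drawn i.i.d. from $\nu_{h-1}/k$. The law of the run moves by at most $\kappa\,\mathrm{err}_{h-1}+(3m+\kappa)\,\mathrm{bulk}_h$.*

It is essential that $m$ multiplies only the error on the newest layer.

*Proof.* Let $e=\mathrm{err}_h$ in (a), and $e=\mathrm{err}_{h-1}+\mathrm{bulk}_h$ in (b). By Lemma 3.1(b), it suffices to bound expected discrepancies in the run where $\mathcal O_\theta$ answers everything.

Call $x$ *visited* at layer $t$ if it is a mesh point or the state of a living rollout. By (4.1), its sub-probability law is at most $\nu_{t-1}$, even conditionally on the mesh of layer $t+1$. In particular, each newly probed pair has $\mathbb E\Delta_h(\zeta_j)\le\mathrm{bulk}_h$, since $\Delta_h$ vanishes at $\bot$.

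Planning and rollouts make four kinds of calls.

1. $\mathsf{Next}$ at an entry of a fixed core $Z_t$. The discrepancy is at most $\mathrm{core}_t$.
2. $\mathsf{Next}$ at $z=(x,a)$ with $x$ visited. The expected discrepancy is at most $\mathrm{bulk}_t$.
3. $\mathsf{Blame}(t,z,Z,x')$, with $z$ as in case 2 and $x'$ just drawn from $P_t(\cdot\mid z)$. By (3.1), the expected discrepancy is at most $2\,\mathrm{bulk}_t+2\,\mathbb E\sum_{z'\in Z}\Delta_t(z')\le2(1+k)e$.
4. $\mathsf{Blame}(t,(x,a),Z_t,y)$, with $x$ visited, $a$ fixed and $y$ a mesh point. The joint law of $(x,y)$ is at most $\nu_{t-1}\otimes\nu_t/k$. By (3.1), the expected discrepancy is at most $(2/k)(\mathrm{bulk}_t+k\,\mathrm{core}_t)$.

Each bound is at most $4ke$. Summing over $q$ calls proves (a). In (b), step 2 makes at most $kq$ such calls. Steps 1 and 3 make $3m$ calls, each with expected discrepancy at most $\mathrm{bulk}_h$. ∎

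### 4.3 Following the Curriculum Without the Seed

A *live sample* for stage $h$, guided by a seed $\theta'$, takes one real episode. Write $Z_{h-1}=(\zeta_1,\dots,\zeta_k)$ and pick $j$ uniformly. Run $\mathsf{Probe}(h-1,(\zeta_1,\dots,\zeta_{j-1}))$, taking the rollout's transitions from the real environment and all other answers from $\mathcal O_{\theta'}$. Continue the episode from the returned pair: observe $x$, play a uniform action $a$, and observe $x'$. The sample is $(x,a,x')$, with $x=x'=\bot$ if the rollout died.

We apply Fact 2.1 twice.

- The first sampler draws $h$, then draws $(\theta,W_h)$ from $\mu_h$. It outputs $U=\theta$ and $V=W_h$. Call its inverter $\mathsf{Inv}_1$.
- The second sampler draws $h$, then draws $(\theta,W_{h-1})$ from $\mu_{h-1}$ and computes $\theta'=\mathsf{Inv}_1(W_{h-1})$. Using $\theta$ as the environment, it simulates a list $Y$ of $M$ live samples guided by $\theta'$. It outputs $U=\theta$ and $V=(W_{h-1},\theta',Y)$. Call its inverter $\mathsf{Inv}_2$.

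In both samplers $h$ is uniform and can be read from $V$. Asking for error $\delta/(H+1)$ therefore gives error at most $\delta$ for each $h$.

> **Algorithm 2:** The learner.
>
> 1. Form $W_0$ and $X_1$ from the initial states of $2m$ episodes.
> 2. For $h=1,\dots,H$:
>    - Compute $\theta'=\mathsf{Inv}_1(W_{h-1})$.
>    - Collect a list $Y$ of $M$ live samples guided by $\theta'$.
>    - Compute $\tilde\theta=\mathsf{Inv}_2(W_{h-1},\theta',Y)$.
>    - Run $\mathsf{Stage}_h(W_{h-1},X_h)$ with $\mathcal O_{\tilde\theta}$. Keep only $W_h$ and $X_{h+1}$.
> 3. Compute $\theta'=\mathsf{Inv}_1(W_H)$. Output the policy given by $\mathsf{Plan}$ for the task reward with $\mathcal O_{\theta'}$.

The reserve is withheld from both inverters, which keeps it fresh for the model that labels it.

Let $L=\lceil2dk/\alpha\rceil$. Choose $m$ and then $M\ge m$ so that
$$\beta:=20HkA\sqrt{s/m}\le\frac{\alpha}{5L\kappa},\qquad 40LkA(3m+\kappa)\sqrt{s/M}\le\alpha,\tag{4.3}$$
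and set $\delta=\sqrt{s/M}$. All parameters are polynomial and are fixed before the inverters are chosen. Hence Algorithm 2 runs in polynomial time.

Its analysis needs two lemmas, proved in Appendix A.1.

**Lemma 4.1** (Accuracy of Inversion). *Suppose $V$ contains a context $I$ and $m$ samples that, given $(\theta,I)$, are i.i.d. from a law $R^{\theta,I}$. If $\mathrm{TV}((\hat\theta,V),(\theta,V))\le\delta$, then*
$$\mathbb E\,\mathrm{TV}\big(R^{\theta,I},R^{\hat\theta,I}\big)\le4\sqrt{s/m}+\delta.$$

**Lemma 4.2** (Pointwise Coverage). *Let $P$ be a kernel of rank at most $d$, and let $\zeta\sim\lambda$. With probability at least $1-2d/L$, every law $\lambda'$ with $\mathrm{TV}(\lambda,\lambda')\le1/(4L)$ satisfies*
$$P(x'\mid\zeta)\le4L\,\mathbb E_{z\sim\lambda'}P(x'\mid z)\qquad\text{for all }x'.$$

**Proposition 4.3.** *If iteration $h$ of Algorithm 2 starts from the law $\mu_{h-1}$, then its output, together with $\theta$, is within $3\alpha$ of $\mu_h$ in total variation.*

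*Proof.* **Earlier layers.** Let $\hat\theta$ be either $\theta'$ or $\tilde\theta$, and let $t\le h-1$. Lemma 4.1 applied to $C_t$, with context $Z_t$, gives $\mathbb E\,\mathrm{core}_t\le5k\sqrt{s/m}$. Now apply it to $D_t$, with context $Z_{t-1}$, and then use Lemma 3.1(a) to pass to the law of $x'$ given $(x,a)$. This gives $\mathbb E\,\mathrm{bulk}_t\le10kA\sqrt{s/m}$. Summing,
$$\mathbb E\,\mathrm{err}_{h-1}(\theta')\le\beta,\qquad \mathbb E\,\mathrm{err}_{h-1}(\tilde\theta)\le\beta.\tag{4.4}$$

**Coverage.** Write $Z_{h-1}=(\zeta_1,\dots,\zeta_k)$. Let $\lambda_j$ be the law of $\zeta_j$ given $\theta$, the earlier cores and $\zeta_1,\dots,\zeta_{j-1}$. Let $\lambda'_j$ be the law of the pair returned by the corresponding live probe, given $(\theta,W_{h-1},\theta')$.

By Proposition 4.2(a) and (4.4), $\mathbb E\,\mathrm{TV}(\lambda_j,\lambda'_j)\le\kappa\beta/k$. The state $x$ in a live sample has law
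$$\rho=\frac1k\sum_{j=1}^k\mathbb E_{z\sim\lambda'_j}P_{h-1}(\cdot\mid z).$$
Let $\mathcal G$ be the event that $\nu_{h-1}\le4Lk\rho$ pointwise. Lemma 4.2 holds for all $\lambda'$ at once, so it applies although $\lambda'_j$ depends on $\zeta_j$. With Markov's inequality and a union bound over $j$, it gives
$$\Pr[\mathcal G^c]\le2dk/L+4L\kappa\beta\le\alpha+4L\kappa\beta.$$

**The new layer.** Apply Lemma 4.1 to $Y$, with context $(W_{h-1},\theta')$, and then Lemma 3.1(a). With $\Delta$ measured against $\tilde\theta$, we get
$$\mathbb E\sum_{x,a}\rho(x)\Delta_h(x,a)\le10A\sqrt{s/M}.$$
Therefore $\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{bulk}_h(\tilde\theta)]\le40LkA\sqrt{s/M}$.

**Forgetting.** Condition on $(\theta,W_{h-1},\theta',Y,\tilde\theta)$. The reserve $X_h$ is still i.i.d. from $\nu_{h-1}/k$. Running $\mathsf{Stage}_h$ with $\mathcal O_\theta$ would, after averaging, produce exactly $\mu_h$. We use Proposition 4.2(b) on $\mathcal G$ and the trivial bound off it. The distance to $\mu_h$ is at most
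$$\alpha+4L\kappa\beta+\kappa\beta+40LkA(3m+\kappa)\sqrt{s/M},$$
which is at most $3\alpha$ by (4.3). ∎

**Proof of Theorem 3.2, (a)⇒(b).** The learner starts from exactly $\mu_0$. Each iteration is a Markov kernel acting on $(\theta,W,X)$, because nothing else is kept. Proposition 4.3 and data processing show that the final law is within $3H\alpha$ of $\mu_H$. We may thus assume it is $\mu_H$, at a cost of $3H^2\alpha$ in value.

The argument for (4.4) gives $\mathbb E\,\mathrm{err}_H(\theta')\le\beta$ in step 3. Rewards are nonnegative, so the value of the output policy is at least what it collects in a real rollout truncated using $\mathcal O_{\theta'}$. By Proposition 4.2(a), this planning run and rollout are within $\kappa\beta/k\le\alpha$ of those that use only $\mathcal O_\theta$. Proposition 4.1 now gives
$$\mathbb E[J_\theta^\star-J_\theta(\hat\pi)]\le3H^2\alpha+H\alpha+3H^2\alpha\le\varepsilon.\qquad∎$$

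## 5 A Barrier to NP-Hardness

A reduction may be able to simulate an MDP without knowing its decoder or weights, since these could encode an NP witness. The curriculum still applies, because $\mathsf{Blame}$ is itself an inversion problem.

If *auxiliary-input* one-way functions [OW93] do not exist, Fact 2.1 holds uniformly over circuits. That is, one algorithm, given any sampling circuit, inverts it to error $\delta$ in time polynomial in its size and $1/\delta$.

**Theorem 5.1.** *Suppose auxiliary-input one-way functions do not exist. Given any circuit that samples the transitions of a rank-$d$ MDP, one can compute a policy of expected suboptimality at most $\varepsilon$. The running time is polynomial in the circuit size, $d$, $A$, $H$ and $1/\varepsilon$.*

*Proof.* Define $b$ using $w=P$. The circuit implements $\mathsf{Next}$ exactly. To implement $\mathsf{Blame}(h,z,Z,x')$, invert the circuit that picks a uniform entry of $(z,Z)$ and samples a transition from it. Answer $1$ if the recovered entry is the first.

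For every $z$ and $Z$, the error of this implementation, measured as on the left of (3.1), is at most $(k+1)\delta$. By cases 3 and 4 in the proof of Proposition 4.2, each call has expected discrepancy at most $(k+1)\delta$. Building the cores, planning and one rollout take at most $(Hk+1)q$ calls. Choose $\delta=\alpha/((Hk+1)(k+1)q)$ and apply Lemma 3.1(b) and Proposition 4.1. ∎

Suppose a reduction decides a language by constructing such a circuit and using an arbitrary near-optimal policy for it. Then either the language is in BPP or auxiliary-input one-way functions exist. For an NP-hard language, this would base such functions on $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This is the type of consequence that [ABX08] identify as a barrier for PAC learning.

## 6 Discussion

Theorem 3.2 shows that hard-on-average low-rank MDPs exist under exactly the same assumption as hard-on-average supervised learning problems. Theorem 3.3 shows that a relativizing proof of this must use the structure of the problem.

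The results have limits. The polynomials are large, and the learner depends on the family. Theorem 3.2 assumes that likelihood ratios are computable from the seed. Theorem 5.1 drops this assumption at the price of a stronger inverter, and it does not cover reductions that simulate episodes using hidden memory. It also remains open whether the equivalence extends to every MDP with bounded coverability. The main missing ingredient there is a substitute for Lemma 4.2.

## A Proofs for the Upper Bound

Appendix A.1 proves the two lemmas of Section 4.3 and a bound on total novelty. Appendix A.2 analyzes $\mathsf{Plan}$ and proves Proposition 4.1.

### A.1 Estimation and Consequences of Low Rank

**Proof of Lemma 4.1.** Fix $(\theta,I)$, and let $\theta_{\rm ml}$ maximize the likelihood of the samples over all $2^s$ seeds. Consider a seed whose law $R'$ is at distance at least $u$ from the true law $R$. By Markov's inequality, its likelihood is at least that of $\theta$ with probability at most
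$$\Big(\sum\sqrt{RR'}\Big)^m\le(1-u^2)^{m/2}\le e^{-mu^2/2}.$$
A union bound and integration give $\mathbb E\,\mathrm{TV}(R^{\theta,I},R^{\theta_{\rm ml},I})^2\le2(s\ln2+1)/m\le4s/m$.

Both $I$ and $\theta_{\rm ml}$ are functions of $V$. Replacing $(\theta,V)$ by $(\hat\theta,V)$ therefore gives $\mathbb E\,\mathrm{TV}(R^{\hat\theta,I},R^{\theta_{\rm ml},I})\le2\sqrt{s/m}+\delta$. The triangle inequality finishes the proof. ∎

We use low rank only through the following fact [AK08]. Take any finite list of rows of a rank-$d$ kernel, and choose among them a basis of maximum volume. By Cramer's rule, every row in the list is a combination of the basis rows with coefficients in $[-1,1]$. Rows are nonnegative, so:

> (A.1) Some set of at most $d$ rows in the list has a sum that dominates every row in the list pointwise.

**Proof of Lemma 4.2.** Draw $\zeta,z_1,\dots,z_L$ i.i.d. from $\lambda$. Let $\mathcal D$ be the event that $P(\cdot\mid\zeta)\le\sum_iP(\cdot\mid z_i)$ pointwise. By (A.1), at most $d$ of the $L+1$ rows fail to be dominated by the sum of the others. Exchangeability gives $\Pr[\mathcal D^c]\le d/(L+1)$.

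By Markov's inequality, $\Pr[\mathcal D\mid\zeta]\ge1/2$ except on a set of $\zeta$ of probability at most $2d/L$. Fix $\zeta$ outside this set, and draw the $z_i$ from $\lambda'$ instead. Then $\mathcal D$ has probability at least $1/2-L\,\mathrm{TV}(\lambda,\lambda')\ge1/4$. Taking expectations gives $L\,\mathbb E_{z\sim\lambda'}P(x'\mid z)\ge P(x'\mid\zeta)/4$ for all $x'$. ∎

**Lemma A.1.** *For any pairs $\zeta_1,\dots,\zeta_k$, let $\ell_j=\sum_{x'}P_h(x'\mid\zeta_j)\,b_h(\zeta_j,(\zeta_1,\dots,\zeta_{j-1}),x')$. Then $\sum_j\ell_j\le d(1+\ln k)$.*

*Proof.* Fix $x'$. Put $p_j=P_h(x'\mid\zeta_j)$, $S_j=\sum_{i\le j}p_i$ and $p=\max_jp_j$. Omitting terms with $p_j=0$,
$$\sum_j\frac{p_j^2}{S_j}\le\sum_jp_j\min\{1,p/S_j\}\le\int_0^{kp}\min\{1,p/u\}\,du=p(1+\ln k).$$
By (A.1), the sum of $p$ over $x'$ is at most $d$. ∎

### A.2 Proof of Proposition 4.1

**Lemma A.2.** *For fixed cores and either reward, the output $\hat\pi$ of $\mathsf{Plan}$ with $\mathcal O_\theta$ satisfies $\max_\pi\bar J(\pi)-\mathbb E\bar J(\hat\pi)\le\alpha$.*

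*Proof.* By the mesh we mean all stored points and values. Set $\bar V_{h+1}=0$ and define
$$\bar V_t(x)=\mathbb E\big[\max_a\hat Q_t(x,a)\mid\text{mesh}\big],\qquad \bar Q_t(z)=\mathbb Eg_t(z)+\sum_{x'}\bar P_t(x'\mid z)\bar V_{t+1}(x'),$$
$$e_t(x)=\mathbb E\big[\max_a|\hat Q_t(x,a)-\bar Q_t(x,a)|\mid\text{mesh}\big].$$

Fix $z$ and condition on the mesh beyond layer $t+1$. The $N$ summands in $\hat Q_t(z)$ are i.i.d. and lie in $[0,2kH]$. By (4.1), their mean is $\bar Q_t(z)$. Since $\bar Q_t\le h-t+1$, clipping cannot increase the error. Hence $\mathbb E\,e_t(x)\le AkH/\sqrt N$ for every $x$.

For any policy $\pi$, telescoping gives
$$\bar J(\pi)=\mathbb E_{x_1}\bar V_1(x_1)+\sum_{t=1}^h\mathbb E^\pi\big[\mathbf 1\{\text{alive at }t\}\,(\bar Q_t(x_t,a_t)-\bar V_t(x_t))\big].$$
Every action satisfies $\bar Q_t(x,a)-\bar V_t(x)\le e_t(x)$. For the action chosen by $\hat\pi$, this difference has expectation at least $-e_t(x)$. By (4.1), which holds even for policies that depend on the mesh,
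$$\bar J(\pi)-\bar J(\hat\pi)\le2\sum_t\sum_x\nu_{t-1}(x)e_t(x).$$
The right side has expectation at most $2Ak^2H^2/\sqrt N\le\alpha$. ∎

To prove the proposition, fix a layer $h$. Let $u_j$ be the optimal value of the novelty reward for $(\zeta_1,\dots,\zeta_j)$. Adding a pair to the list can only decrease $b_h$, so $u_j$ is nonincreasing. Lemma A.2 gives $\mathbb Eu_{j-1}\le\mathbb E\ell_j+\alpha$. Averaging over $j$, and using Lemma A.1 and (4.2), we obtain $\mathbb Eu_k\le2\alpha$.

No policy dies at layer $h$ with probability above $u_k$. An optimal policy of the original MDP therefore dies with probability at most $2H\alpha$, on average over the cores. Dying costs at most $H$. One more application of Lemma A.2 gives $J_\theta^\star-\mathbb E\bar J(\hat\pi)\le2H^2\alpha+\alpha\le3H^2\alpha$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 3.2, (b)⇒(a)

This direction is standard. Given a polynomial-time function $f$, let $f_\theta:\{0,1\}^n\to\{0,1\}$ be the candidate pseudorandom function built from it by [HILL99, GGM86].

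Take $H=1$, a uniform $x_1\in\{0,1\}^n$, and two actions. The next state records whether $a_1=f_\theta(x_1)$, and this bit is the reward. The family is samplable and has constant rank.

A learner with $\varepsilon=1/4$ predicts $f_\theta$ at a fresh point with probability at least $3/4$. It thus distinguishes $f_\theta$ from a random function for all large $n$. The reductions of [HILL99, GGM86] then invert $f$ with inverse-polynomial probability on all large lengths. ∎

### B.2 Proof of Theorem 3.3

**The oracle.** For each $n\ge2$, let $\ell=\lceil n/K\rceil\ge\sqrt n$. Draw a uniformly random function $F=(F_1,\dots,F_K)$ from $\{0,1\}^n$ to $K$ blocks of $\ell$ bits. Say that block $j$ at length $n$ is *open at budget $B$* if $n^j\le B$ or $2^\ell\le B$. The oracle has two parts.

- $\mathsf{Cmp}(u,v)$, for strings of equal length, returns "equal" if $F(u)=F(v)$. Otherwise it returns $(j,F_j(v))$, where $j$ is the first block at which they differ.
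- $\mathsf{Run}(1^B,\Pi)$ runs a program $\Pi$ of length at most $B$ for $2^B$ steps, with access to all blocks open at budget $B$. It returns the first $B$ output bits.

Let $\mathsf{Cmp}_B$ be the version of $\mathsf{Cmp}$ that ignores blocks not open at budget $B$.

**Collisions.** Consider a time-$T$ oracle algorithm, a budget $B\ge T^2$, and a length $n\le T$. If all blocks at length $n$ are open at budget $B$, then $\mathsf{Cmp}=\mathsf{Cmp}_B$ at this length.

Otherwise $2^\ell>B$, and the last open block $j$ satisfies $n^j>B/n\ge T$. So the algorithm's $\mathsf{Run}$ calls cannot see $F_j$. Its $\mathsf{Cmp}$ calls can be simulated by reading $F_j$ on at most $2T$ strings. Two distinct such strings collide under $F_j$ with probability at most
$$2T^2\,2^{-\ell}.\tag{B.1}$$
If there is no collision, $\mathsf{Cmp}$ and $\mathsf{Cmp}_B$ agree on all its queries of length $n$, and answer "equal" only for identical strings.

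**There are no one-way functions.** Let $f$ be computable with the oracle in polynomial time $T=T(n)\ge n$. Put $B=T^8$, and let $f_B$ be $f$ with $\mathsf{Cmp}_B$ in place of $\mathsf{Cmp}$. Summing (B.1) over lengths gives $\Pr_{F,x}[f(x)\ne f_B(x)]\le2T^3/B\le2n^{-5}$. By Markov's inequality and Borel–Cantelli, almost every $F$ has $\Pr_x[f(x)\ne f_B(x)]\le1/n$ for all large $n$.

One $\mathsf{Run}$ call at budget $B$ can tabulate $f_B$. Given random bits as part of its program, it can return a preimage that is uniform up to error $2^{-n}$. A uniform $f_B$-preimage of $f_B(x)$ is itself uniformly distributed. This procedure therefore inverts $f$ with probability at least $1-2/n-2^{-n}$. There are countably many $f$, so almost surely none is infinitely-often one-way.

**The bandit.** Draw $\theta\in\{0,1\}^n$ uniformly. Arm $u$ has reward $1$ if $\mathsf{Cmp}(u,\theta)$ is "equal". Otherwise its reward is an injective encoding of the answer as a number in $[0,1/2]$. Hiding information in a small reward is a device also used in the lower bound of [STK+21].

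After an answer with index $j$, every seed in the posterior's support agrees with $\theta$ on the first $j$ blocks of $F$. Thompson sampling plays an arm with the same $F$-value as its sampled seed. Its next answer is therefore "equal" or has a larger index. Once an answer is "equal", so are all later ones. This proves (a).

**Hardness.** View a learner and the environment together as an algorithm of time $T=n^a$, for an integer $a$, and take $B=T^2$. For large $n$, exactly $2a<K$ blocks at length $n$ are open. Except with probability (B.1), the run coincides with the one that uses $\mathsf{Cmp}_B$ at length $n$, and no played arm other than $\theta$ earns reward $1$.

In that modified run, fix $F$ and the learner's coins. The arms played depend on $\theta$ only through the first $2a$ blocks of $F(\theta)$. So $\theta$ is among them with probability at most $T\,2^{2a\ell-n}$. This is $2^{-\Omega(n)}$, because $\ell=o(n)$.

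The learner's success probability, averaged over $F$, is thus $2^{-\Omega(\sqrt n)}$. Markov's inequality and Borel–Cantelli, applied to the countably many learners, give (b) for almost every $F$. Any $F$ outside both null sets proves the theorem. ∎
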